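# Feedback and cycle affinities set the heat cost of propagating information through a finite relay layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fast layer of a multilayer system can pass to a slower one far more information than its own state can hold. We determine how much heat this requires. In our setting, a source is redrawn at Poisson times and modulates the rates of a given finite Markov layer, the relay. The relay drives an arbitrary finite Markov readout, which may act back on it by multiplying its rates. For a uniform source with $d$ components that enters the rates analytically and nondegenerately, we prove that only two laws occur. If the readout can act back and the source changes the affinity of a cycle of the relay, the supremum of the information attainable with heat $Q$ per source lifetime is exactly the Landauer value $Q$. In every other case it is $(d/2)\ln Q$ to leading order, so the heat grows exponentially with the number of bits. An exponential advantage survives when the timescale separation is only polynomial in the precision. Within this class of dynamics, no feedback makes a ligand-binding receptor cheap to read, whereas a transporter can be read at the Landauer cost.

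---

Living systems seldom read a signal where it is produced. The signal usually acts on a small and fast component, whose fluctuations are processed by slower machinery. Nicoletti and Busiello [1] identified the rules of this process in multilayer systems with separated timescales. Links from slow to fast layers, called feedback interactions, create mutual information. Links from fast to slow layers, called direct interactions, can only hand it on. These rules have been extended to Gaussian processes [2] and used for network reconstruction [3]. Their elementary propagation path runs from a slow source, through a fast relay, to a readout. Since the readout averages over many transitions, it can know more about the source than the instantaneous state of the relay does.

The rules say which layers share information, but not at what price. Two answers to that question are known, and they are exponentially far apart. The second law asks for about one $k_BT$ per nat [4–7], a limit approached by externally controlled measurements. Autonomous sensors appear to do much worse. At equilibrium they hold no more information than the receptor state [8]. In the driven networks that have been solved, the energy grows like the inverse variance of the estimate, hence exponentially with the number of bits [8–10]. More general inequalities concern a receptor watched by an external observer [11], the response of currents to kinetic barriers [12], or the error of a network with a given memory time [13]. To our knowledge, it has remained open whether a sufficiently elaborate autonomous network, allowed to act back on its receptor, can close this gap.

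Here we settle the question for a randomly redrawn source, optimizing over all finite readouts, all multiplicative feedback interactions, and all timescales. The gap closes completely if there is feedback onto the relay and the source changes one of its cycle affinities. If either condition fails, the cost is exponential. We then apply the result to signaling networks. All proofs are in the Methods.

## A receptor and a transporter

We begin with two relays that differ in a single rate. Both have an empty state $0$ and two loaded states $1$ and $2$, joined in a triangle. The source $s$ is the logarithm of a ligand concentration, uniform on $[0,1]$. Ligand binds at rate $k_{01}=e^s$.

In the *receptor*, state $2$ releases the ligand into the same reservoir, so that $k_{02}=e^s$. In the *transporter*, it releases the ligand into a second reservoir of fixed concentration, so that $k_{02}=1$. All other rates equal one. The affinity of the triangle,

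$$A=\ln\frac{k_{01}k_{12}k_{20}}{k_{10}k_{21}k_{02}},$$

is $0$ for the receptor and $s$ for the transporter.

Suppose a readout must hold 20 bits about $s$. With the receptor, the results below show that every readout dissipates more than $10^{10}\,k_BT$ per lifetime of the source, with or without feedback. With the transporter and no feedback, it dissipates more than $10^7\,k_BT$. If the readout may open and shut the edges of the transporter, and the timescales are sufficiently separated, $14\,k_BT$ is enough.

## Multilayer dynamics and heat

We consider three layers.

- The **source** $S$ has state $s\in[0,1]^d$. At rate one it is redrawn independently from a fixed law, so its lifetime is our unit of time. Averages over this law are written $\langle\cdot\rangle$.
- The **relay** $R$ has state $x$ on a connected simple graph with $M\ge2$ nodes.
- The **readout** $U$ has state $y$ in an arbitrary finite set. It may consist of any number of interacting layers, each with its own timescale.

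The pair $z=(x,y)$ jumps according to

$$(x,y)\xrightarrow{\;k_{xx'}(s)\,g_{xx'}(y)/\tau\;}(x',y),\qquad (x,y)\xrightarrow{\;w_{yy'}(x)\;}(x,y').\tag{1}$$

All interactions are triadic, since the state of one layer regulates the edges of another. The rates $k$ are given. They are positive in both directions on each relay edge, and each $\ln k_{xx'}$ is $L$-Lipschitz in the maximum norm, with $L>0$. The readout, the functions $w,g\ge0$, and the relay timescale $\tau$ may be chosen freely. We require only that a rate vanishes exactly when its reverse does.

The factor $g$ is the feedback from the readout to the relay, and we use this name whatever the order of the timescales. There is *no feedback* if $g\equiv1$. The feedback is *gating* if $g_{xx'}=g_{x'x}\in\{0,1\}$. The transition graph of $z$ does not depend on $s$, and we work on one of its connected components.

Let $\hat\Omega_s$ be the generator of Eq. (1). Let $p_s$ be the stationary law of $z$ given $s$, and put $\bar p=\langle p_s\rangle$. As row vectors,

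$$p_s\hat\Omega_s=p_s-\bar p .\tag{2}$$

The solution is unique and positive, because $(1-\hat\Omega_s)^{-1}$ is a positive stochastic matrix.

Write a transition $e$ as going from $e^-$ to $e^+$, with rate $W_e$, reverse $\bar e$, and flux $\Phi_e=p_s(e^-)W_e$. The heat released per source lifetime, in units of $k_BT$, is

$$Q=\Big\langle\sum_e\Phi_e\ln\frac{W_e}{W_{\bar e}}\Big\rangle .\tag{3}$$

We call $Q_U$ the part due to readout transitions. Information is measured in nats, and $I_{SU}=I(s;y)$. The quantity of interest is

$$\mathcal C(Q)=\sup\{I_{SU}:\text{ the heat is at most }Q\},$$

where the supremum runs over all readouts, all $w$ and $g$, and all $\tau$. The same supremum without feedback is $\mathcal C_0(Q)$.

Finally, the affinity [14] of a cycle $x_0,x_1,\dots,x_r=x_0$ of the relay is

$$A(s)=\sum_{i=0}^{r-1}\ln\frac{k_{x_ix_{i+1}}(s)}{k_{x_{i+1}x_i}(s)} .$$

We write $\mathbf A(s)$ for the list of the affinities of all cycles.

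## The cost of information propagation

Our main result is the following dichotomy.

**Theorem 1.** *Let $s$ be uniform on $[0,1]^d$. Suppose that $s\mapsto(\ln k_{xx'}(s))$ is real analytic and injective, with Lipschitz inverse.*

*(a) If some cycle affinity depends on $s$, then $\mathcal C(Q)=Q$ for every $Q>0$.*

*(b) If none does, then $\mathcal C(Q)=\frac d2\ln Q+O(\ln\ln Q)$ as $Q\to\infty$.*

*(c) In both cases, $\mathcal C_0(Q)=\frac d2\ln Q+O(\ln\ln Q)$ as $Q\to\infty$.*

The upper bounds in (b) and (c) follow from two inequalities that involve no limit.

**Theorem 2.** *For any law of the source and any dynamics of the form (1),*

$$I(s;x,y\mid\mathbf A)\le1+d\ln\big\lceil ML\sqrt{1+Q}\,\big\rceil .\tag{4}$$

*If there is no feedback, then also*

$$I(s;x,y)\le1+d\ln\big\lceil 8M^2L\sqrt{1+Q_U}\,\big\rceil .\tag{5}$$

Neither bound contains the size of the readout, its relaxation time, or the strength of its couplings. Equation (5) holds even if the heat of the relay is not counted.

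The mechanism behind Eq. (4) is a change of clock. A perturbation that preserves the affinities changes only energies and barriers, a decomposition familiar from response theory [15]. Letting time run at an $x$-dependent speed turns it into a change of barriers throughout the system. Such a change is visible only to the extent that entropy is being produced.

A change of affinity escapes this argument, and the readout can exploit it.

**Theorem 3.** *Let $A(s)$ be the affinity of a cycle, and let $K\ge2$. Suppose $\theta_0<\dots<\theta_K$ are such that each event $\theta_{j-1}<A(s)<\theta_j$ has probability $1/K$. For every $\epsilon\in(0,1)$, there is a sequence of systems with gating feedback along which*

$$Q\to Q_*=\epsilon\Big(1-\frac1K\Big)\ln\Big(1+\frac{\epsilon K}{1-\epsilon}\Big),\qquad \lim I_{SU}\ge Q_*+\ln(1-\epsilon),\tag{6}$$

*and the probability that the readout displays the correct index $j$ tends to $\epsilon+(1-\epsilon)/K$.*

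*In particular, for every $\beta\in(0,1)$, some such system has error probability below $\beta$ and heat below $\ln(K/\beta)$.*

Small $\epsilon$ gives the exact equality in Theorem 1(a). The last statement shows that reliability adds only a constant to the Landauer cost. A cost that diverges at perfect accuracy is also found in autonomous copying of a single bit [16].

In the construction, the readout guides the relay $N$ times around its cycle and then back. The wound state has relative weight $e^{NA(s)}$, so passing through it acts as a sharp threshold on $A(s)$. Undoing the turns returns the free energy that was borrowed, in the spirit of reversible computation [17].

This requires a very large separation of timescales. Most of the advantage remains with a much smaller one.

**Theorem 4.** *Fix the relay, one of its cycles, and $\beta\in(0,1)$. There is a constant $C$ with the following property. For every $K\ge2$, a system with gating feedback displays $A(s)$ to within $1/K$ with probability at least $1-\beta$, has at most $K^C$ states and rates at most $K^C$, and satisfies*

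$$Q\le C\ln^2K .$$

Some polynomial separation is unavoidable. With gating, $I_{SU}\le\frac d2\ln(1+1/\tau)+O(1)$, which is a form of the Berg–Purcell limit [18] (see Methods).

For the dynamics (1), we thus obtain three thermodynamic principles to set beside those of Ref. [1]: (i) the energies and barriers of a relay can be read only at a cost exponential in the number of bits; (ii) without feedback, the same holds for its affinities; (iii) with feedback, an affinity can be read at the Landauer cost.

## Signaling networks

Consider a receptor complex with $N_R$ binding sites, exposed to a ligand concentration $c$ that plays the role of the source. Every transition that binds a ligand has a rate proportional to $c$, and all other rates are independent of $c$. The complex may be cooperative and may consume fuel. Along any cycle it binds as many ligands as it releases, so no affinity depends on $c$.

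**Corollary.** *For such a complex, with any readout and feedback of the form (1), the Fisher information $\mathcal F$ of $p_s$ with respect to $s=\ln c$ satisfies*

$$\langle\mathcal F\rangle\le\frac{N_R^2}{4}\Big(1+\frac Q2\Big).\tag{7}$$

The prefactor is the equilibrium limit of Govern and ten Wolde [8]. Equation (7) extends it to arbitrary driven networks. It shows that the linear relation between energy and inverse variance, found there for push–pull networks, cannot be improved in order by any other design.

The two adaptive architectures of Ref. [1] are covered when their input is randomly redrawn and their transitions are reversible. Their receptor is a birth-and-death chain, which has no cycles. Inhibiting it through the storage changes which layers share information, but leaves the cost exponential.

## Discussions

The links between layers do not determine the cost of propagation. The receptor and the transporter can be placed in the same interaction graph, with the same order of timescales, and still differ exponentially in cost. Given feedback, the deciding property is whether the source changes a thermodynamic force inside the relay. Equation (7) suggests an interpretation: a transporter coupled to a reversible counter acts like a receptor with as many binding sites as the counter has turns.

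Our results have definite limits. The source is redrawn independently, and we have not treated sources that drift gradually. The source and the readout multiply the relay rates, as they do when they add to energies and barriers, and other forms of joint regulation are not covered. We count operating heat, not the cost of building the readout. It remains open whether the Landauer and Berg–Purcell limits can be approached by the same system.

## Methods

**Entropy balance.** Write $\nabla_ef=f(e^+)-f(e^-)$, and let $D$ denote relative entropy. Equation (2) says that, for every function $f$ of $z$,

$$\sum_e\Phi_e\nabla_ef=\sum_z(p_s-\bar p)f .\tag{S1}$$

Let $\sigma_s=\sum_e\Phi_e\ln(\Phi_e/\Phi_{\bar e})$. Each pair $\{e,\bar e\}$ contributes a nonnegative amount to it. Take $f=\ln p_s$ in Eq. (S1) and average over $s$. Since $\langle p_s-\bar p\rangle=0$, we obtain

$$Q=\langle\sigma_s\rangle+\langle D(p_s\|\bar p)\rangle+\langle D(\bar p\|p_s)\rangle .\tag{S2}$$

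The middle term is $I(s;z)$. Hence $\langle\sigma_s\rangle\le Q$ and $I_{SU}\le Q$. This is the second law for information flows [6,7] in our setting.

**Comparing two values of the source.** Fix $s$ and $s'$, and use a prime for quantities evaluated at $s'$. For any positive function $h$ of $z$, define

$$e^{u_e}=h(e^-)\frac{W'_e}{W_e},\qquad f=\ln\frac{hp}{p'},\qquad v_e=\nabla_ef .$$

The function $h$ is the change of clock. We claim that

$$D(p\|p')\le\sum_zp\,(h-1-\ln h)+\sum_e\Phi_e\big[v_e-e^{u_e}(e^{v_e}-1)\big].\tag{S3}$$

Indeed, $\Phi_ee^{u_e}(e^{v_e}-1)=\Phi'_e\nabla_e(e^f)$. Applying Eq. (S1) at both $s$ and $s'$, the sum over transitions equals

$$\sum_z(p-\bar p)f-\sum_z(p'-\bar p)e^f=D(p\|p')+\sum_zp\,(\ln h-h)+\sum_z\bar p\,(e^f-f).$$

The claim follows from $e^f-f\ge1$.

Next, suppose that $u_e=u_{\bar e}=u$ for some transition. Then the pair $\{e,\bar e\}$ contributes to Eq. (S3) at most

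$$\sinh^2(u/2)\,(\Phi_e-\Phi_{\bar e})\ln(\Phi_e/\Phi_{\bar e}).\tag{S4}$$

This is the quadratic bound behind the thermodynamic uncertainty relation [19], and we include its proof. Write $\Phi_e=\kappa e^{F/2}$, $\Phi_{\bar e}=\kappa e^{-F/2}$, $J=\Phi_e-\Phi_{\bar e}$, and $v=v_e$. The contribution is

$$Jv-2\kappa e^u\big[\cosh(v+F/2)-\cosh(F/2)\big],$$

which is nonpositive if $F=0$. Otherwise, convexity of $t\mapsto\cosh\sqrt t$ bounds the bracket below by $(v^2+vF)\sinh(F/2)/F$. The contribution is then at most $(1-e^u)Jv-e^u(J/F)v^2$. Its maximum over $v$ is $JF\sinh^2(u/2)$, as required.

**Sources with equal affinities.** Suppose $\mathbf A(s)=\mathbf A(s')$. Put $\eta_{xx'}=\ln(k'_{xx'}/k_{xx'})$ and $\delta=\max|\eta_{xx'}|$. The antisymmetric function $\eta_{xx'}-\eta_{x'x}$ sums to zero around every cycle, so it equals $\phi(x')-\phi(x)$ for some $\phi$. The range of $\phi$ has length at most $2(M-1)\delta$, and we center it at zero.

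Choose $h=e^{\phi(x)}$. On a readout transition, $u_e=\phi(x)$. On a relay transition the feedback factor cancels, and $u_e=\phi(x)+\eta_{xx'}$. In both cases $u_e=u_{\bar e}$. If $\Delta$ bounds all $|\phi|$ and $|u_e|$, Eqs. (S3) and (S4) give

$$D(p_s\|p_{s'})\le e^\Delta-1-\Delta+\sinh^2(\Delta/2)\,\sigma_s .\tag{S5}$$

We may take $\Delta=M\delta$. For $\Delta\le1$, the right side is at most $\Delta^2(1+\sigma_s)$.

We now use a covering argument of the kind found in Ref. [20]. Divide the cube into $n^d$ cells of side $1/n$, and let $\mathsf c$ be the cell containing $s$. Let $s'$ be an independent copy of $s$ conditional on $(\mathbf A,\mathsf c)$. The chain rule and convexity of $D$ give

$$I(s;z\mid\mathbf A)\le d\ln n+I(s;z\mid\mathbf A,\mathsf c)\le d\ln n+\mathbb E\,D(p_s\|p_{s'}).\tag{S6}$$

Here $\delta\le L/n$. With $n=\lceil ML\sqrt{1+Q}\rceil$, we have $\Delta\le1$ and the last term is at most one. This proves Eq. (4).

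For the Corollary, let $b(x)$ be the number of bound ligands and $s'=s+\delta$. Take $\phi(x)=\delta\,(b(x)-N_R/2)$. Every $u_e$ is then a value of $\phi$, so $\Delta=N_R|\delta|/2$. Since $D(p_s\|p_{s+\delta})=\mathcal F\delta^2/2+o(\delta^2)$, Eq. (S5) gives $\mathcal F\le(N_R^2/4)(1+\sigma_s/2)$. Averaging proves Eq. (7).

For the Berg–Purcell bound, take $h=1$ and arbitrary $s,s'$ with $\delta\le1$. Each bracket in Eq. (S3) is at most $e^{u_e}-1-u_e$, which vanishes on readout transitions. With gating, the total relay flux is $O(1/\tau)$, so $D(p_s\|p_{s'})=O(\delta^2/\tau)$. Now use Eq. (S6) without conditioning on $\mathbf A$.

**Readouts without feedback.** Let $g\equiv1$. Write $p_s(x,y)=m(x)q_x(y)$, and likewise $\bar p=\bar m\,\bar q$. For a directed relay edge $a$, let $j_a=m(a^-)k_a/\tau$. Let $\sigma^U_s$ be the part of $\sigma_s$ due to readout transitions, and define the learning rate [6]

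$$\ell_s=\sum_aj_a\,D(q_{a^-}\|q_{a^+}).$$

Taking $f=\ln q$ in Eq. (S1), the relay transitions contribute $-\ell_s$. After averaging,

$$\langle\sigma_s^U+\ell_s\rangle=Q_U-\Big\langle\sum_z(p_s-\bar p)\ln\frac q{\bar q}\Big\rangle\le Q_U,\tag{S7}$$

because the subtracted term is a sum of two conditional relative entropies. We will show that, for any $s,s'$ with $8M^2\delta\le1$,

$$D(p_s\|p_{s'})\le(8M^2\delta)^2\,(1+\sigma^U_s+\ell_s).\tag{S8}$$

Together with Eq. (S7) and the unconditioned form of Eq. (S6), this proves Eq. (5).

Sum Eq. (2) over $y$. It follows that $m$ is stationary for the relay with additional *reset edges* $x\to x'$ of rate $\bar m(x')$. Their rates are the same for $s$ and $s'$, and their total flux is at most one. By the Markov chain tree theorem [14], $m(x)$ is proportional to a sum of products of $M-1$ rates. Thus $|\ln(m'/m)|\le2(M-1)\delta$.

Choose $h=m'/m$, and put $\Delta=2M\delta\le1/8$. By Eq. (S4), the first sum in Eq. (S3) and the readout transitions together contribute at most $\Delta^2(1+\sigma^U_s)$. On relay transitions $e^{u_e}=j'_a/j_a$, so their contribution is

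$$T=\sum_{a,y}q_{a^-}(y)\big[(j_a-j'_a)v-j'_a(e^v-1-v)\big],\qquad v=f(a^+,y)-f(a^-,y).$$

Once reset edges are included, $j$ and $j'$ are circulations whose ratio lies in $[e^{-\Delta},e^\Delta]$. Put $\lambda=e^\Delta-1$. The circulations $j-j'+\lambda j$ and $\lambda j$ are nonnegative, so each is a nonnegative combination of simple directed cycles. Subtracting them gives

$$j_a-j'_a=\sum_{\gamma\ni a}\alpha_\gamma,\qquad\sum_{\gamma\ni a}|\alpha_\gamma|\le3\lambda j_a .$$

Let $\nu_\gamma(y)=\min_{x\in\gamma}q_x(y)$ if $\gamma$ has no reset edge, and let $\nu_\gamma=0$ otherwise. At fixed $y$, the increments $v$ sum to zero around a cycle. We may therefore replace $q_{a^-}(j_a-j'_a)$ in $T$ by

$$c_a=\sum_{\gamma\ni a}\alpha_\gamma\,(q_{a^-}-\nu_\gamma),\qquad|c_a|\le3\lambda j_aq_{a^-}\le j'_aq_{a^-}.$$

For $|c|\le b$ and every $v$, we have

$$cv-b(e^v-1-v)\le(b+c)\ln(1+c/b)-c\le c^2/b .$$

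Using this and then the Cauchy–Schwarz inequality,

$$T\le\sum_{a,y}\frac{c_a^2}{j'_aq_{a^-}}\le3\lambda e^\Delta\sum_\gamma|\alpha_\gamma|V_\gamma,\qquad V_\gamma=\sum_{x\in\gamma}\sum_y\frac{(q_x-\nu_\gamma)^2}{q_x}.$$

Cycles with a reset edge have $V_\gamma\le M$, and their weights $|\alpha_\gamma|$ sum to at most $3\lambda$. On any other cycle, $x$ is joined to the minimizing node by two arcs, so

$$\frac{(q_x-\nu_\gamma)^2}{q_x}\le4\big(\sqrt{q_x}-\sqrt{\nu_\gamma}\big)^2\le M\sum_{a\in\gamma}\big(\sqrt{q_{a^-}}-\sqrt{q_{a^+}}\big)^2 .$$

Since $\sum_y(\sqrt q-\sqrt{q'})^2\le D(q\|q')$, such a cycle has $V_\gamma\le M^2\sum_{a\in\gamma}D(q_{a^-}\|q_{a^+})$. Hence

$$T\le9\lambda^2e^\Delta(M+M^2\ell_s)\le12M^2\Delta^2(1+\ell_s).$$

Adding the two contributions proves Eq. (S8), and with it Theorem 2.

**Tracks.** Both constructions with feedback use the same device. Fix a cycle $x_0,\dots,x_r=x_0$ and extend its indices periodically to $\mathbb Z$. Define $G_s$ by

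$$G_s(0)=0,\qquad G_s(n+1)-G_s(n)=\ln\frac{k_{x_nx_{n+1}}(s)}{k_{x_{n+1}x_n}(s)} .$$

Then $G_s(n)=nA(s)/r+O(1)$, with no error when $r$ divides $n$.

Take a nearest-neighbor walk $n_0=0,n_1,\dots,n_l$ on $\mathbb Z$ that ends at a multiple of $r$. Take also two readout states $y_0$ and $y_{l+1}$ that keep every relay edge shut. The *track* between them consists of new readout states $y_1,\dots,y_l$, subject to two rules:

- State $y_t$ opens only the relay edge between $x_{n_{t-1}}$ and $x_{n_t}$.
- Readout step $t$, namely $y_t\leftrightarrow y_{t+1}$, is allowed only when $x=x_{n_t}$.

The accessible joint states form a line,

$$(x_0,y_0)\leftrightarrow(x_{n_0},y_1)\leftrightarrow(x_{n_1},y_1)\leftrightarrow(x_{n_1},y_2)\leftrightarrow\cdots\leftrightarrow(x_0,y_{l+1}),$$

and each has a definite position $n$. On a line, the rates satisfy detailed balance with respect to some weights $\mu_s$. The heat released along it is the increase of $\ln\mu_s$. We call $1/(\mu_s(e^-)W_e)$ the resistance of an edge. The current through an edge, times its resistance, equals the drop of $p_s/\mu_s$ across it.

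**Reaching the Landauer limit.** To prove Theorem 3, take memory states $i=1,\dots,K$ that keep the relay shut at $x_0$, and set

$$\pi_j(i)=\epsilon\,\delta_{ij}+(1-\epsilon)/K .$$

For each $j$ and each pair $i<i'$, join $i$ to $i'$ by a separate track. Its walk goes from $0$ to $Nr$, then to $-Nr$, and back to $0$.

On this track, give the end states the weights $\omega=\pi_j(i)$ and $\pi_j(i')$, and give the other readout states a small weight $\omega=\zeta$. Let readout step $t$ have rate $\kappa_t/\omega(y)$ out of either of its endpoints $y$. With $\kappa=\Gamma\pi_j(i)\pi_j(i')$, choose

$$\kappa_{Nr}=\kappa e^{-N\theta_{j-1}},\qquad\kappa_{2Nr}=\kappa,\qquad\kappa_{3Nr}=\kappa e^{N\theta_j},$$

and $\kappa_t=1/\zeta$ for the other steps. Finally, let $\tau=\zeta^3$. None of these choices depends on $s$.

We may take $\mu_s=\omega(y)e^{G_s(n)}$ on the track. Its total resistance is then $1/(\kappa\chi_j)+O(\zeta)$, where

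$$\chi_j(s)=\big[1+e^{N(\theta_{j-1}-A(s))}+e^{N(A(s)-\theta_j)}\big]^{-1}.$$

First let $\zeta\to0$ at fixed $N$ and $\Gamma$. All estimates in this step are uniform in $s$.

By Eq. (2), consecutive currents on a track differ in absolute value by $|p_s(z)-\bar p(z)|$, so any two differ by at most $2$. Their mean, weighted by resistance, is the total drop of $p_s/\mu_s$ divided by the total resistance, and is bounded. Hence all currents are bounded, and so is $p_s/\mu_s$ along the track.

It follows that $p_s$ and $\bar p$ are $O(\zeta)$ at interior states. The currents on the track therefore agree up to $O(\zeta)$, and equal

$$J=\Gamma\chi_j\big[p_s(i)\pi_j(i')-p_s(i')\pi_j(i)\big]+O(\zeta).$$

The walk has zero net winding, so the heat of the track is $J\ln[\pi_j(i')/\pi_j(i)]+O(\zeta\ln\zeta^{-1})$. Now sum over tracks and use Eq. (2) at the memory states. In the limit,

$$p_s=\frac{\bar p+\Gamma\sum_j\chi_j\pi_j}{1+\Gamma\sum_j\chi_j},\qquad Q=\Gamma\Big\langle\sum_{i,j}\chi_j\,[\pi_j(i)-p_s(i)]\ln\pi_j(i)\Big\rangle .$$

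Averaging the first relation determines $\bar p$ uniquely, so the limit exists.

Next let $N\to\infty$. Each $\chi_j$ converges boundedly and almost surely to the indicator of $\theta_{j-1}<A<\theta_j$. Thus $\bar p$ becomes uniform, and on that event $p_s\to(\bar p+\Gamma\pi_j)/(1+\Gamma)$. Finally let $\Gamma\to\infty$. Then $p_s\to\pi_j$, $I_{SU}\to D(\pi_j\|\bar p)$, and

$$Q\to\sum_i[\pi_j(i)-1/K]\ln\pi_j(i)=D(\pi_j\|\bar p)+D(\bar p\|\pi_j)=Q_* .$$

Because $\pi_j\ge(1-\epsilon)\bar p$, we have $D(\bar p\|\pi_j)\le-\ln(1-\epsilon)$. A diagonal sequence gives Eq. (6). For $\epsilon=1-\beta$, the limiting error is $\beta(1-1/K)<\beta$, and $Q_*<\ln(K/\beta)$. This proves Theorem 3.

**Polynomial timescale separation.** It suffices to prove Theorem 4 for large $K$. Build a binary tree of intervals whose root contains the range of $A$. The children of an interval are its lower and upper two-thirds. Stop when the length is at most $1/K$. The tree has depth $O(\ln K)$ and $O(K^2)$ nodes. Each node is a readout state that keeps the relay shut at $x_0$.

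Set $\tau=K^{-100}$. For an internal node $\mathcal J$ with midpoint $\theta$, let $N=\lceil100\ln K/|\mathcal J|\rceil$. Join it to its upper child by a track of $N$ forward turns, and to its lower child by a track of $N$ backward turns. The readout rates are as follows.

- On the upper track, each step except the last has rate $e^{-\theta/2r}/\tau$ away from $\mathcal J$ and $e^{\theta/2r}/\tau$ toward it. On the lower track these rates are exchanged.
- The last step, into the child, has rate $1/\tau$.
- Each leaf jumps to the root at rate $\Gamma=2/\beta$.
- The reverses of the last two kinds of step have rate $\tau$. We call them *rare*.

The number of states and all rates are polynomial in $K$.

Suppose first that $s$ is fixed and rare steps are absent. The two tracks below $\mathcal J$ form one line of $O(N)$ states with absorbing ends. Its rates are of order $1/\tau$, and $\ln\mu_s=n(A-\theta)/r+O(1)$.

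Starting from $\mathcal J$, the two exit probabilities are inversely proportional to the resistances of the tracks. The probability of exiting against the sign of $A-\theta$ is therefore $O(Ne^{-N|A-\theta|})$. If $A\in\mathcal J$, it can fall outside the chosen child only after such an exit with $|A-\theta|\ge|\mathcal J|/6$. This has probability $O(K^{-15})$.

The mean time spent at a state is at most its weight times its resistance to either end. Using the end toward which the weights increase, the mean exit time from any starting state is $O(N^2\tau)$.

Now restore redraws and rare steps, whose total rate is at most $2$. Call an excursion away from the leaves a *run*. From any state, a run ends within time $K^3\tau$ with probability at least $1/2$. Its number of jumps therefore has root mean square $O(K^3)$. Each jump releases heat $O(\ln K)$ in absolute value.

Call a run *faulty* if it contains a redraw or a rare step, or if it loses $A$. A run begun by a jump of rate $\Gamma$ is faulty with probability $O(K^{-14})$. By the Cauchy–Schwarz inequality, such faulty runs add $o(1)$ to $Q$. So do runs begun by a rare step, which start at rate at most $\tau$. Every other run releases at most $N|\mathcal J|+O(\ln K)=O(\ln K)$ per level. Hence $Q=O(\ln^2K)$.

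The fraction of time spent in runs is $o(1)$. Let $P$ be the stationary probability of occupying a leaf that does not contain $A(s)$. This situation is left at rate at least $\Gamma$. It is entered only through a redraw or at the end of a faulty run, so $\Gamma P\le1+o(1)$. The error probability is thus at most $\beta/2+o(1)$, which proves Theorem 4.

**Attaining the logarithmic law.** Under the hypotheses of Theorem 1, we construct a readout without feedback that has $I_{SU}\ge\frac d2\ln Q-O(\ln\ln Q)$. It collects $n$ samples, which are known to carry about $\frac d2\ln n$ nats in regular statistical models [21].

Let $\hat k_s/\tau$ be the generator of the relay, and sample the relay at Poisson rate $1/\tau$. The samples form a Markov chain with matrix $P_s=(1-\hat k_s)^{-1}$, whose entries are bounded below uniformly in $s$. From any initial state, the frequencies of $n$ consecutive pairs therefore approximate the stationary pair law with mean square error $O(1/n)$. This pair law determines $P_s$, then $\hat k_s=1-P_s^{-1}$, and then $s$, each in a Lipschitz manner.

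The readout stores the latest sample, the pair counts of the current block of $n$ samples, and the counts of the last completed block. It has $Y\le M(n+1)^{2M^2}$ states. Each sample updates this record at rate $1/\tau=n\ln n$. We give every update a reverse transition of rate $1/Y$, so reverse transitions have total rate at most one. Each update releases heat $O(\ln n)$, and the relay releases $O(1/\tau)$ per unit time. Thus $Q=O(n\ln^2n)$.

Consider the preceding time window of length $4n\tau=4/\ln n$. With probability $1-O(1/\ln n)$, it contains no redraw, no reverse transition, and between $2n$ and $6n$ samples. The last completed block is then one of at most six blocks lying within the first $6n$ samples of the window.

Apply Chebyshev's inequality to each of these blocks in the process without redraws or reversals. Choosing the closest pair law gives an estimate $\hat s(y)$ with error $O(\sqrt{\ln n/n})$, with probability $P=1-O(1/\ln n)$. If $s$ and $y$ were independent, this event would have probability $P_0=O((\ln n/n)^{d/2})$. The data-processing inequality gives

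$$I_{SU}\ge P\ln(1/P_0)-\ln2\ge\tfrac d2\ln n-O(\ln\ln n).$$

Taking $n$ of order $Q/\ln^2Q$ yields the claim.

**Proof of Theorem 1.** Parts (b) and (c) follow from Theorem 2 and the preceding construction.

For part (a), Eq. (S2) gives $\mathcal C(Q)\le Q$. A nonconstant analytic affinity has level sets of measure zero, so the thresholds of Theorem 3 exist for every $K$. Fix $0<Q'<Q$, and choose $\epsilon=\epsilon_K$ so that $Q_*=Q'$. Then $\epsilon_K\to0$ as $K\to\infty$, and Eq. (6) gives $\mathcal C(Q)\ge Q'$. Letting $Q'\to Q$ completes the proof. ∎

## References

[1] G. Nicoletti and D. M. Busiello, Information propagation in multilayer systems with higher-order interactions across timescales, Phys. Rev. X **14**, 021007 (2024); arXiv:2312.06246.

[2] G. Nicoletti and D. M. Busiello, Information propagation in Gaussian processes on multilayer networks, arXiv:2405.01363.

[3] A. Raiola, G. Nicoletti, and D. M. Busiello, Resolving the backbone of multiscale interactions through mutual information rates, arXiv:2611.12554.

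[4] R. Landauer, IBM J. Res. Dev. **5**, 183 (1961).

[5] T. Sagawa and M. Ueda, Phys. Rev. Lett. **102**, 250602 (2009).

[6] A. C. Barato, D. Hartich, and U. Seifert, New J. Phys. **16**, 103024 (2014).

[7] J. M. Horowitz and M. Esposito, Phys. Rev. X **4**, 031015 (2014).

[8] C. C. Govern and P. R. ten Wolde, How biochemical resources determine fundamental limits in cellular sensing, arXiv:1308.1449; see also Proc. Natl. Acad. Sci. USA **111**, 17486 (2014).

[9] P. Mehta and D. J. Schwab, Proc. Natl. Acad. Sci. USA **109**, 17978 (2012).

[10] A. Alonso, J. B. Kirkegaard, and R. G. Endres, Energetic costs of reaching the physical limits of sensing, arXiv:2611.14145.

[11] S. E. Harvey, S. Lahiri, and S. Ganguli, Universal energy-accuracy tradeoffs in nonequilibrium cellular sensing, arXiv:2002.10567.

[12] K. Ptaszyński, T. Aslyamov, and M. Esposito, Dissipation bounds precision of current response to kinetic perturbations, arXiv:2406.08361.

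[13] S. W. Chen and D. T. Limmer, Entropy production bounds the accuracy of computation in Markov networks, arXiv:2608.23764.

[14] J. Schnakenberg, Rev. Mod. Phys. **48**, 571 (1976).

[15] J. A. Owen, T. R. Gingrich, and J. M. Horowitz, Phys. Rev. X **10**, 011066 (2020).

[16] T. E. Ouldridge, C. C. Govern, and P. R. ten Wolde, Phys. Rev. X **7**, 021004 (2017).

[17] C. H. Bennett, IBM J. Res. Dev. **17**, 525 (1973).

[18] H. C. Berg and E. M. Purcell, Biophys. J. **20**, 193 (1977).

[19] T. R. Gingrich, J. M. Horowitz, N. Perunov, and J. L. England, Phys. Rev. Lett. **116**, 120601 (2016).

[20] Y. Yang and A. Barron, Ann. Statist. **27**, 1564 (1999).

[21] B. S. Clarke and A. R. Barron, IEEE Trans. Inf. Theory **36**, 453 (1990).
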